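\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Price of Anarchy of a Spot Market for \\ Preemptive Service in the $M|G|1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the server of an unobservable $M|G|1$ queue always works on the highest bidder and charges that bid per unit of service. All customers join, service times have finite variance, and delay costs are linear with private rates in $[1,\kappa]$. Customers may learn privately about their jobs during service, and may lower, but not raise, their bids. We prove that an equilibrium exists, and that every equilibrium has a delay cost at most $1+\kappa+\sqrt{2\kappa}$ times that of an optimal scheduler holding all the customers' information. For equal cost rates the factor is $2+\sqrt2$. As the load $\rho$ tends to 1, the excess cost is $O(\kappa\log^2\frac1{1-\rho})$ uniformly over job models, and for each fixed job model the price of anarchy tends to 1. The linear dependence on $\kappa$ and the squared logarithm are each unavoidable.
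\end{abstract}
\end{frontmatter}

\section{Introduction}

Selling priority is a natural way to share cloud servers \cite{AKK} and inference services \cite{Harris}. The customers of such systems often know more than the provider about the urgency and length of their jobs, and they learn more as the jobs run. A provider with all of this information would minimize delay costs by preempting according to the Gittins index \cite{Gittins,SHB}. We ask how much is lost when a provider with none of it leaves the scheduling to a market.

Chamberlain and Starobinski \cite{CS} study identical customers who may pay a fee for the higher of two preemptive classes in an $M|G|1$ queue. They find that non-exponential service makes equilibria inefficient, because a partly served job is no longer equivalent to a new one, and they bound the price of anarchy by $4/3$. Their benchmark is the best random split into two classes. Against the best schedule, the loss of their mechanism is unbounded (Section~\ref{sec:fixed}).

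Bidding for priority goes back to \cite{Kleinrock,Lui,GH}. The efficiency results in \cite{Hassin,AM,AKK} concern customers who share a service distribution and bid once. Kittsteiner and Moldovanu \cite{KM} allow privately known service times and bids per unit of service, in a non-preemptive queue with a common delay cost function. Wu, Bui and Johari \cite{WBJ} bound the price of anarchy in a heavy-traffic approximation of discriminatory processor sharing. Other designs achieve efficiency through charges computed from a model of costs and service times, or from reports about them \cite{Dolan,MW,VM}. We know of no earlier constant bound, against the optimal preemptive schedule, for a priority auction with general service times. The nearest result in spirit is outside queueing: a descending auction approximately coordinates optimal search \cite{KWW}.

We analyze the following \emph{spot market}. The server works on the highest bidder, with preemptive-resume service, and the customer pays that bid for each unit of service. This is the first-price market described in \cite{AKK}, except that customers may lower their bids as their jobs progress. Everyone joins, and a bid depends only on the history of the customer's own job. The rule has no parameters.

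We write $\lambda$ for the arrival rate, $S$ for the service time, and $T$ for the response time. We assume $E[S^2]<\infty$ and $\rho=\lambda E[S]<1$. A customer loses $c\in[1,\kappa]$ per unit of time in the system. Throughout,
\[
\ell=\ln\frac1{1-\rho},\qquad k(s)=\frac1{(1-s)^2},\qquad H=\ell-\rho=\int_0^\rho(\rho-s)k(s)\,ds.
\]

We show that an equilibrium exists, whatever the customers learn about their own jobs (Theorem~\ref{thm:exist}). Every equilibrium has a delay cost within a factor $1+\kappa+\sqrt{2\kappa}$ of the optimum, and within an additive $\kappa(3\ell+\ell^2/2)$ of it (Theorem~\ref{thm:main}). For each fixed job model the market is asymptotically optimal in heavy traffic (Corollary~\ref{cor:ht}). The order $\kappa$ of the factor and the order $\ell^2$ of the additive loss are each attained (Theorem~\ref{thm:tight}).

\section{Equilibrium Analysis}

Jobs arrive in a Poisson process and are independent copies of a \emph{job model}. This is a filtered probability space $(\Omega,(\mathcal F_a)_{a\ge0},P)$ satisfying the usual conditions, with a stopping time $S>0$ and an $\mathcal F_0$-measurable $c\in[1,\kappa]$. The \emph{age} $a$ of a job is the service it has received, and $\mathcal F_a$ is what its owner knows at that age. Thus $S$ may be known on arrival, unknown until completion, or learned gradually, and it may be correlated with $c$. All stopping times below take values in $[0,S]$.

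\begin{definition}
A \emph{strategy} is a random nonincreasing right-continuous bid path $\beta:[0,\infty)\to[0,\infty]$, possibly defined on an extension of $\Omega$, such that for each $a$ the conditional law of $\beta|_{[0,a)}$ given $\mathcal F_\infty$ is $\mathcal F_a$-measurable. It is an \emph{equilibrium} if it minimizes the steady-state cost $E[cT+\int_0^S\beta(a)\,da]$ of a customer when all others use it.
\end{definition}

The condition permits any randomization that does not look ahead. When analyzing a given $\beta$, we add its history to the filtration and restore the usual conditions. Every bid path adapted to the enlarged filtration is again a strategy.

The server processes the work present in order of decreasing bid, then of arrival time, then of age. When several bids fall continuously, this shares the server between them, as least-attained-service scheduling does.

Let the population use a strategy $\beta$ with finite expected payment. Every equilibrium has this property, since bidding zero has finite cost. Let $\tau_x$ be the service a job receives at bids greater than $x$, and $t_x$ its service at bids at least $x$. Both are stopping times. Define
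\[
\sigma(x)=\lambda E[\tau_x],\quad R(x)=\frac\lambda2E[\tau_x^2],\quad u=\frac1{1-\sigma},\quad w=Ru^2.
\]
These functions are nonincreasing and right-continuous. Replacing $\tau_x$ by $t_x$ gives their values at $x-$, and we use this convention at $x=0$ as well. We call $\beta$ \emph{tie-free} if $P(\tau_x<S=t_x)=0$ for all $x\ge0$. This implies $\sigma(0)=\rho$. For a strategy $\beta'$ with final bid $B'=\beta'(S-)$, put
\begin{equation}\label{eq:C}
C(\beta')=E\Big[c\,w(B')+cS\,u(B')+\int_0^S\beta'(a)\,da\Big].
\end{equation}

\begin{lemma}\label{lem:eq}
A strategy $\beta$ is an equilibrium if and only if it is tie-free and minimizes $C$. In that case a job with service time $S$ and final bid $B$ has mean response time $w(B)+Su(B)$.
\end{lemma}

\begin{proof}
We use the usual tagged-job argument for priorities that never improve \cite{SHS}. Consider the unit of work at age $a$, bought at bid $x$. On arrival it is preceded by the job's own $a$ units and by earlier jobs' work with bids at least $x$. Since bids never rise, the latter is the workload of an $M|G|1$ queue with service times $t_x$. Each later arrival adds $\tau_x$. All this work is cleared after a mean time $(R(x-)u(x-)+a)u(x)$.

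Let $a\uparrow S$. The mean response time is $w(B')+Su(B')$, unless the bid is eventually constant at a discontinuity of $R$, in which case it is strictly larger. So the true cost of $\beta'$ is at least $C(\beta')$. As $R$ has countably many discontinuities, the true cost of $\beta$ equals $C(\beta)$ exactly when $\beta$ is tie-free. Finally, the true cost of $\beta'+\epsilon$ is at most $C(\beta')+\epsilon E[S]$, so the true cost and $C$ have the same infimum.
\end{proof}

Let $dw$ and $du$ be the positive measures on $(0,\infty)$ that give $(x,\infty)$ the masses $w(x)$ and $u(x)-1$. Since $B<x$ if and only if $t_x<S$,
\begin{equation}\label{eq:layers}
C(\beta)=E[cS]+\int E[t_x]\,dx+\int E[c;\,t_x<S]\,dw+\int E[cS;\,t_x<S]\,du.
\end{equation}
The same formula holds for any $\beta'$, with its own stopping times. Conversely, any family of stopping times $t'_x$, nonincreasing in $x$, defines a strategy $\beta'(a)=\sup\{x\in\mathbb Q_{>0}:t'_x>a\}$, where $\sup\emptyset=0$. It pays $\int E[t'_x]\,dx$ and receives at least $t'_x$ units at bids $x$ or higher. Hence \emph{in equilibrium, replacing $(t_x)$ by such a family cannot decrease the right side of \eqref{eq:layers}}.

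\begin{theorem}\label{thm:exist}
For every job model with $E[S^2]<\infty$ and every load $\rho<1$, an equilibrium exists.
\end{theorem}

\begin{proof}
Under almost everywhere convergence, the bid paths form a compact metrizable space. Probability kernels from $\Omega$ to this space form a weak-$*$ compact convex set, and the condition defining a strategy is linear and closed, as for randomized stopping times \cite{BC}. The attainable laws of $(c,S,\beta)$ therefore form a weakly compact convex set. Let $\mathcal M$ consist of those whose expected payment is at most
\[
\kappa\Big(\frac{\lambda E[S^2]}{2(1-\rho)^2}+\frac{E[S]}{1-\rho}\Big).
\]
This set is convex, and it is compact by Fatou's lemma.

Write $C(\nu|\mu)$ for \eqref{eq:C} when the population has law $\mu$ and the customer has law $\nu$. Define $C^+(\nu|\mu)$ in the same way with $w(B'-)$ and $u(B'-)$. The variable $t_x\le S$ is upper semicontinuous in $(S,\beta)$, and the law of $S$ is fixed. Hence $C^+(\nu|\mu)$ is upper semicontinuous in $\mu$. It is affine in $\nu$.

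Let $J$ be the lower semicontinuous envelope of $\mu\mapsto C^+(\mu|\mu)$ on $\mathcal M$. The function $J(\mu)-C^+(\nu|\mu)$ is lower semicontinuous in $\mu$, affine in $\nu$, and nonpositive on the diagonal. By Fan's minimax inequality \cite{Fan}, some $\mu$ makes it nonpositive for every $\nu\in\mathcal M$. Strategies outside $\mathcal M$ are worse than bidding zero, and any bid can be raised by $\epsilon$. So, with the infimum over all strategies,
\begin{equation}\label{eq:fan}
J(\mu)\le\inf_\nu C(\nu|\mu)\le C(\mu|\mu).
\end{equation}

Choose $\mu_n\to\mu$ with $C^+(\mu_n|\mu_n)\to J(\mu)$, coupled so that $(c_n,S_n,\beta_n)\to(c,S,\beta)$ almost surely. Monotonicity of the paths gives $\limsup B_n\le B$. As $\tau_x$ is lower semicontinuous, it follows that
\[
\liminf R_n(B_n-)\ge R(B),\qquad \liminf u_n(B_n-)\ge u(B).
\]
Fatou's lemma gives $J(\mu)\ge C(\mu|\mu)$. So \eqref{eq:fan} holds with equality, and $\mu$ minimizes $C(\cdot|\mu)$. Equality in Fatou's lemma also forces $R_n(B_n-)\to R(B)$ in probability.

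Suppose that $D=\{\tau_x<S=t_x\}$ has positive probability. On $D$ we have $B=x$, so a median $b_n$ of $B_n$ given $D$ satisfies $\limsup b_n\le x$. The service that $\beta_n$ buys at bids at least $b_n$ then has lower limit at least $\tau_x$. It also equals $S_n$ on at least half of $D$, where $S>\tau_x$. Thus $\liminf R_n(b_n-)>R(x)$. But $R_n(B_n-)\ge R_n(b_n-)$ on at least half of $D$, which contradicts the convergence in probability. So $\mu$ is tie-free, and Lemma~\ref{lem:eq} applies.
\end{proof}

\section{Social Welfare Analysis}

Payments are transfers, so welfare is determined by delay. Our benchmark is a \emph{scheduler} that knows the job model and sees all that the customers have learned. It may preempt and share the server freely, and it does not idle while work is present. Formally, its decisions do not depend on future arrivals, and the age $a_i(t)$ of job $i$ at time $t$ is a stopping time of that job, given the arrival times, the other jobs and the scheduler's randomization.

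The \emph{social cost} $L$ is the lower limit of the expected time average of $\sum c_i$ over the jobs present, starting from an empty system. Its waiting component is $Q=L-\lambda E[cS]$. In the market, $L=\lambda E[cT]$ by Little's law. Let $L^*$ and $Q^*$ be the infima over schedulers. Even when service times are known, the mean number of jobs present is at least $\ell$ \cite[Theorem 5.8]{WHO}. (Atoms can be removed by shrinking service times by a small random factor.) Since $c\ge1$, this gives
\begin{equation}\label{eq:who}
L^*\ge\ell,\qquad Q^*\ge H.
\end{equation}

A sharper lower bound comes from the stopping problem behind the Gittins index. One job is offered service at price $g>0$ and is fined $c$ if it is left unfinished. Stopping at $\theta$ costs
\[
\Gamma_g(\theta)=E[g\theta+c\ind\{\theta<S\}].
\]
For any stopping times $\theta$ and $t$,
\begin{equation}\label{eq:mod}
\Gamma_g(\theta\vee t)-\Gamma_g(t)=\Gamma_g(\theta)-\Gamma_g(\theta\wedge t)
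=gE[(\theta-t)^+]-E[c;\,t<\theta=S].
\end{equation}
The loss process is right-continuous, has an integrable bound, and jumps only downward. Optimal stopping theory \cite{ElK,KQ} therefore gives the following. Let $\mathcal S_g\subset[0,S]$ be the set of ages at which the loss equals its Snell envelope, and let $\theta_g(a)=\inf(\mathcal S_g\cap[a\wedge S,S])$. Then, for each stopping time $\alpha$, the time $\theta_g(\alpha)$ minimizes $\Gamma_g$ over $\theta\ge\alpha$.

If $\theta$ and $\theta'$ are minimizers from the same $\alpha$ for prices $g<g'$, then \eqref{eq:mod} gives $g'E[(\theta'-\theta)^+]\le E[c;\,\theta<\theta'=S]\le gE[(\theta'-\theta)^+]$. Hence $\theta'\le\theta$. We set $\theta_0(a)=S$ and define
\[
v_g(a)=\Gamma_g(\theta_g(a))-gE[a\wedge S],\qquad \Phi(g)=\lambda\int_0^\infty v_g(a)\,da.
\]
The function $\Phi$ is concave and nondecreasing, with $\Phi(0+)=\Phi(0)=0$. By the envelope theorem, $\Phi'(g)=\lambda E\int_0^S(\theta_g(a)-a)\,da$ for almost every $g$. Every job is either fined or served to completion, so
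\begin{equation}\label{eq:clair}
\Phi(g)\ge\lambda E\int_0^S\min\{c,gt\}\,dt.
\end{equation}

We next index the optimal stopping times by the load they admit. They describe the monotonic Gittins policy of \cite{MGittins}, with ties broken at random.

\begin{lemma}\label{lem:family}
There are stopping times $\theta^s$, nondecreasing in $s\in(0,\rho)$, and nonincreasing prices $g(s)>0$, such that $\lambda E[\theta^s]=s$ and $\theta^s$ minimizes $\Gamma_{g(s)}$. Moreover,
\[
F(s)\triangleq\lambda E[c;\,\theta^s<S]=\int_s^\rho g(r)\,dr .
\]
\end{lemma}

\begin{proof}
The load $m(g)=\lambda E[\theta_g(0)]$ is nonincreasing. Since $\Gamma_g(\theta_g(0))\le\min\{gE[S],E[c]\}$, it tends to $\rho$ as $g\to0$ and to $0$ as $g\to\infty$. Let $g(s)=\sup\{g:m(g)>s\}$. By lower semicontinuity of the loss, both one-sided limits of $\theta_g(0)$ at $g(s)$ are optimal at that price. Their loads lie on either side of $s$. Choose between them so that the load is $s$, using a single independent uniform variable drawn on arrival. The resulting family is nondecreasing.

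Optimality gives $F(r)+g(s)r\ge F(s)+g(s)s$ for all $r$, so $F$ is convex with subgradient $-g(s)$. Comparison with $\theta=S$ gives $F(s)\le g(s)(\rho-s)$, so $F(\rho-)=0$.
\end{proof}

The next bound uses the work-integral method of Scully, Grosof and Harchol-Balter \cite{SGH,SHB}. We include a proof for our job model. It holds for the enlarged filtration too, which only gives the scheduler more options.

\begin{lemma}\label{lem:opt}
$\displaystyle Q^*\ge Q_0\triangleq\int_0^\rho\Phi(g(s))k(s)\,ds.$
\end{lemma}

\begin{proof}
Fix a scheduler and let $Z(t)$ be the total workload. Summing over the jobs present, put $U_g(t)=\sum_i\big(\theta^i_g(a_i(t))-a_i(t)\big)\le Z(t)$. This process falls at rate at most one. Job $i$ makes it jump by $\theta^i_g(0)$ at the arrival time $t_i$, and later by the length of each further gap of $\mathcal S_g$ that the job enters. Half the sum of the squares of these jumps is $\int_0^{S_i}(\theta_g^i(a)-a)\,da$.

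A jump of size $\Delta$ raises $U_g^2/2$ by $U_g\Delta+\Delta^2/2$. The jumps still to come from the jobs present at time $t$ total at most $Z(t)$. Therefore
\[
\int_0^tU_g\ \ge\ \sum_{t_i\le t}\Big(U_g(t_i-)\theta^i_g(0)+\int_0^{S_i}(\theta^i_g(a)-a)\,da\Big)-Z(t)^2 .
\]
Poisson arrivals see time averages, so for almost every $g$,
\[
(1-m(g))\int_0^tE[U_g]\ \ge\ t\,\Phi'(g)-E[Z(t)^2].
\]
The last term equals $\lambda E[S^2]t-2(1-\rho)\int_0^tE[Z]$, which is $o(t)$ by the Pollaczek--Khinchine formula.

For a stopping time $\alpha$, the function $g\mapsto\Gamma_g(\theta_g(\alpha))-gE[\alpha]$ is concave, lies in $[0,E[c;\,\alpha<S]]$, and has supergradient $E[\theta_g(\alpha)-\alpha]$. Taking $\alpha=a_i(t)$ shows that $\int_0^\infty E[U_g(t)]\,dg$ is at most the expected cost rate at time $t$. By Fatou's lemma,
\[
L\ge\int_0^\infty\frac{\Phi'(g)}{1-m(g)}\,dg=\int_0^\infty\Phi'(g)\Big(1+\int_0^{m(g)}k(s)\,ds\Big)dg=\Phi(\infty)+Q_0 .
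\]
Finally, $\Phi(\infty)\ge\lambda E[cS]$ by \eqref{eq:clair}.
\end{proof}

We also need to bound the total size of the jobs that $\theta^s$ leaves unfinished.

\begin{lemma}\label{lem:Y}
Let $A(s)=\lambda E[cS;\,\theta^s<S]$ and $Y=\int_0^\rho A(s)k(s)\,ds$. Then
\[
Y\le\min\big\{\sqrt{2\kappa HQ_0},\ \kappa(2\ell+\ell^2/2)\big\}.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta^s$, $g=g(s)$ and $D=\{\theta<S\}$. Split $A(s)=A_1+A_2$, with $A_1=\lambda E[c\theta;D]$ and $A_2=\lambda E[c(S-\theta)]\le\kappa(\rho-s)$. Continuing to completion on an event in $\mathcal F_\theta$ cannot improve on $\theta$, so
\begin{equation}\label{eq:stop}
c\le gE[S-\theta\mid\mathcal F_\theta]\quad\text{on }D.
\end{equation}
Hence $\lambda E[c^2/g;D]\le A_2$.

Exchanging $\theta$ and $\theta_g(a)$ on $\{a<\theta\}$ preserves the sum of their costs, so both remain optimal. Thus
\[
v_g(a)\ge E[g(\theta-a)+c;\,D,\ a<\theta]+E[\min\{c,g(S-a)\};\,\theta\le a<S].
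\]
Integrate over $a$ using $\int_0^r\min\{c,gt\}\,dt\ge cr-c^2/(2g)$, and then apply the Cauchy--Schwarz inequality:
\[
2\Phi(g)\ge\lambda E[g\theta^2;D]+2A_1+A_2\ge\frac{A_1^2}{A_2}+2A_1+A_2=\frac{A(s)^2}{A_2}.
\]
So $A(s)^2\le2\kappa(\rho-s)\Phi(g(s))$. Cauchy--Schwarz with respect to $k(s)\,ds$ gives the first bound.

For the second, let $\psi(t)=\lambda E[(\theta-t)^+]$. By \eqref{eq:mod} and optimality, $g\psi(t)\le\kappa\lambda P(\theta>t)=-\kappa\psi'(t)$ almost everywhere. So $\psi(t)\le e^{-gt/\kappa}$, and
\[
A_1\le tF(s)+\kappa\psi(t)\le tg(\rho-s)+\kappa e^{-gt/\kappa}.
\]
Taking $t=\frac\kappa g\ln\frac1{1-s}$ gives $A(s)\le\kappa(1-s)(2+\ln\frac1{1-s})$, which integrates to the second bound.
\end{proof}

\subsection{Price of Anarchy}

\begin{definition}
The \emph{price of anarchy} of a job model at load $\rho$ is the supremum of $L/L^*$ over all equilibria.
\end{definition}

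\begin{theorem}\label{thm:main}
For every job model with $E[S^2]<\infty$ and $c\in[1,\kappa]$, and every load $\rho<1$, every equilibrium satisfies:
\begin{enumerate}
\item $L-L^*\le\kappa\ell+\min\big\{\sqrt{2\kappa HQ^*},\ \kappa(2\ell+\ell^2/2)\big\}$;
\item $L\le(1+\kappa+\sqrt{2\kappa})\,L^*$;
\item $Q\le12\kappa\,Q^*$.
\end{enumerate}
\end{theorem}

The third statement counts only time spent waiting, as in \cite{CS}.

There are two obstacles. The last term of \eqref{eq:layers} rewards completion in proportion to $S$, so old jobs have an incentive to keep more priority than the Gittins index would give them. Also, payments can be much larger than delay costs, so a bound on their sum is of no use. We get around both with three deviations. Fix an equilibrium, and let
\[
x(s)=\inf\{x:\sigma(x)\le s\},\qquad X=\int_0^\rho g(s)\,w(x(s))\,ds .
\]
For $0<s<\rho$ we have $x(s)>0$ and $\sigma(x(s))\le s\le\sigma(x(s)-)$. In particular, $w(x(s))\le R(x(s))k(s)$. The map $s\mapsto x(s)$ carries $k(s)\,ds$ to $du$.

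The first deviation rearranges the bids without changing the expected payment.

\begin{lemma}\label{lem:neutral}
$Q\le X+Y$.
\end{lemma}

\begin{proof}
Use $t'_x=\theta^{\sigma(x-)}$ in \eqref{eq:layers}, with $\theta^0=0$ and $\theta^\rho=S$. Since $E[t'_x]=E[t_x]$, the payments cancel, and Lemma~\ref{lem:eq} gives
\[
Q\le\int F(\sigma(x-))\,dw+\int A(\sigma(x-))\,du .
\]
As $\sigma(x-)<s$ implies $x>x(s)$, Lemma~\ref{lem:family} and Fubini's theorem bound the first term by $X$. The second equals $\int A(\sigma(x(s)-))k(s)\,ds$, which is at most $Y$ because $A$ is nonincreasing.
\end{proof}

To bound $X$ we relate bids to the prices $g$. For $g\ge0$, let $y_g$ minimize $x+gw(x)$ over $x\ge0$. A minimizer exists because $w$ is lower semicontinuous. We have $y_0=0$, and comparing the optimality conditions at two prices shows that $y_g$ is nondecreasing in $g$. By definition, Lebesgue measure is at most $g\,dw$ on every interval $(x,y_g]$, and at least $g\,dw$ on every interval $(y_g,x]$. Integrating over the level sets of a function $h\ge0$ gives
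\begin{align}
\int_{(0,y_g]}h\,dx&\le g\int_{(0,y_g]}h\,dw&&\text{if $h$ is nondecreasing},\label{eq:below}\\
\int_{(y_g,\infty)}h\,dx&\ge g\int_{(y_g,\infty)}h\,dw&&\text{if $h$ is nonincreasing}.\label{eq:above}
\end{align}

The second deviation shows that service worth buying at a price above $g$ is bought at bids above $y_g$.

\begin{lemma}\label{lem:price}
If $g(s)>g>0$, then $s\le\sigma(y_g)$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^s$ and $y=y_g$. Replace $t_x$ by $t_x\vee\theta$ for $x\le y$, and let $h(x)=E[(\theta-t_x)^+]$. The last term of \eqref{eq:layers} does not increase. By \eqref{eq:mod} and optimality, $E[c;\,t_x<\theta=S]\ge g(s)h(x)$. The equilibrium condition and \eqref{eq:below} give
\[
0\le\int_{(0,y]}h\,dx-g(s)\int_{(0,y]}h\,dw\le\Big(1-\frac{g(s)}g\Big)\int_{(0,y]}h\,dx .
\]
So $h$ vanishes on $(0,y)$, and $\theta\le t_y$ by left continuity of $t_x$. This also holds if $y=0$, as $t_0=S$. Since the equilibrium is tie-free, $P(\tau_y<\theta=S)=0$. Now \eqref{eq:mod} gives $g(s)E[(\theta-\tau_y)^+]\le0$, so $\theta\le\tau_y$.
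\end{proof}

The third deviation starts at age $a$ and gives up priority once service is no longer worth its price. Integrating over $a$ turns this into a bound on the second moment $R$.

\begin{lemma}\label{lem:trunc}
Let $0\le g_n<\dots<g_N$. Write $y_i$ for $y_{g_i}$, and put $R_i=R(y_i)$, $u_i=u(y_i)$ and $u_{N+1}=1$. Let $I_i=(y_i,y_{i+1}]$ for $i<N$, and $I_N=(y_N,\infty)$. With $G_i(x)=(g_iR(x-)-\Phi(g_i))^+$,
\[
\sum_{i=n}^N\int_{I_i}G_i\,dw\le2\kappa\sum_{i=n}^NR_i(u_i-u_{i+1}).
\]
\end{lemma}

\begin{proof}
Fix $a$ and write $\vartheta_i=\theta_{g_i}(a)$. Replace $t_x$ by $t_x\wedge\vartheta_i$ on each $I_i$. The family remains nonincreasing in $x$. The saving in payment is $\sum_i\int_{I_i}E[(t_x-\vartheta_i)^+]\,dx$. Applying \eqref{eq:above} to each term, the equilibrium condition gives
\begin{equation}\label{eq:dev}
\sum_i\int_{I_i}\Delta_i(x,a)\,dw\le\sum_i\int_{I_i}E[cS;\,\vartheta_i<t_x=S]\,du,
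\end{equation}
where, by \eqref{eq:mod},
\[
\Delta_i(x,a)=g_iE[(t_x-\vartheta_i)^+]-E[c;\,\vartheta_i<t_x=S]=\Gamma_{g_i}(t_x\vee\vartheta_i)-\Gamma_{g_i}(\vartheta_i).
\]
Optimality of $\vartheta_i$ gives $\Delta_i\ge0$. Dropping the fine from $\Gamma_{g_i}(t_x\vee\vartheta_i)$ gives $\Delta_i\ge g_iE[(t_x-a)^+]-v_{g_i}(a)$. Hence $\lambda\int_0^\infty\Delta_i(x,a)\,da\ge G_i(x)$.

The event on the right of \eqref{eq:dev} requires $a<S=t_x$. So for $x\in I_i$,
\[
\lambda\int_0^\infty E[cS;\,\vartheta_i<t_x=S]\,da\le\kappa\lambda E[t_x^2]\le2\kappa R_i .
\]
Integrating \eqref{eq:dev} against $\lambda\,da$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that
\begin{equation}\label{eq:X}
X\le Q_0+\kappa\ell .
\end{equation}
Fix $\eta>0$ and take $g_i=i\eta$ for $0\le i\le N$. Put $\omega_i=R_i(u_i+u_{i+1})$. For $x\in I_i$,
\[
w(y_i)-w(x)\ge R_i\big(u_i^2-u(x)^2\big)\ge\omega_i\big(u_i-u(x)\big).
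\]
As $G_i$ is nonincreasing, integration over its level sets gives $\int_{I_i}G_i\,dw\ge\omega_i\int_{I_i}G_i\,du$. By Lemma~\ref{lem:trunc}, for every $n$,
\[
\sum_{i=n}^N\omega_i\Big(\int_{I_i}G_i\,du-2\kappa\,\frac{u_i-u_{i+1}}{u_i+u_{i+1}}\Big)\le0 .
\]
The $\omega_i$ are nonincreasing, and the bracket vanishes when $\omega_i=0$. For each $n$ with $\omega_n>0$, multiply the inequality by $1/\omega_n-1/\omega_{n-1}\ge0$, where $1/\omega_{-1}=0$. Adding the results gives
\begin{equation}\label{eq:abel}
\sum_{i=0}^N\int_{I_i}G_i\,du\le2\kappa\sum_{i=0}^N\frac{u_i-u_{i+1}}{u_i+u_{i+1}}\le\kappa\sum_{i=0}^N\ln\frac{u_i}{u_{i+1}}=\kappa\ell .
\end{equation}

Suppose $x(s)\in I_i$ with $i<N$. Then $s\ge\sigma(y_{i+1})$. Except at the single point of equality, Lemma~\ref{lem:price} gives $g(s)\le g_i+\eta$. Let $\tilde g=\min\{g(s),g_i\}$. Since $\Phi$ is concave and $\Phi(0)=0$, we have $\tilde gR(x)-\Phi(\tilde g)\le G_i(x)$. Therefore
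\[
g(s)R(x(s))\le\Phi(g(s))+G_i(x(s))+\eta R(0).
\]
The values of $s$ with $x(s)\in I_N$ contribute at most $\lambda\kappa\,w(y_N)$ to $X$, by Lemma~\ref{lem:family}. Using \eqref{eq:abel},
\[
X\le Q_0+\kappa\ell+\frac{\eta R(0)}{1-\rho}+\lambda\kappa\,w(y_N).
\]
As $w(y_N)\le w(x)+x/g_N$ for every $x$, the last term tends to 0 as $N\to\infty$. Letting $\eta\to0$ afterwards proves \eqref{eq:X}.

Since $L-L^*=Q-Q^*$, statement 1 follows from \eqref{eq:X} and Lemmas~\ref{lem:opt}--\ref{lem:neutral}. Statement 2 follows because $H\le\ell\le L^*$ and $Q^*\le L^*$.

Statement 3 needs a better bound at low loads. Fix $s$ and $0<g<g(s)$, and put $y=y_g$ and $\xi=gR(y)$. Lemma~\ref{lem:trunc} with the single price $g$ reads
\[
\int_{(y,\infty)}\big(gR(x-)-\Phi(g)\big)^+dw\le2\kappa R(y)(u(y)-1).
\]
For each $r\ge0$, the set $\{x>y:R(x-)\le r\}$ has $dw$-measure at most $r\,u(y)^2$. Its complement in $(y,\infty)$ thus has measure at least $(R(y)-r)u(y)^2$. Integrating over $r>\Phi(g)/g$ bounds the left side from below by $u(y)^2((\xi-\Phi(g))^+)^2/(2g)$. By Lemma~\ref{lem:price}, $s\le\sigma(y)\le\rho$, so
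\[
\big((\xi-\Phi(g))^+\big)^2\le4\kappa\,\sigma(y)(1-\sigma(y))\,\xi\le4\kappa\rho(1-s)\,\xi .
\]
Also $R(x(s))\le R(y)$, since the $\tau_x$ are nested and $\sigma(x(s))\le\sigma(y)$. Solving for $\sqrt\xi$ and letting $g\uparrow g(s)$ gives
\[
\sqrt{g(s)R(x(s))}\le\sqrt{\kappa\rho(1-s)}+\sqrt{\kappa\rho(1-s)+\Phi(g(s))}.
\]
Comparing power series shows that $\rho\ell\le2H$. Minkowski's inequality for $k(s)\,ds$ then gives $\sqrt X\le\sqrt{2\kappa H}+\sqrt{2\kappa H+Q_0}$. Both $H$ and $Q_0$ are at most $Q^*$, so
\[
Q\le X+Y\le\big((\sqrt2+\sqrt3)^2+\sqrt2\big)\kappa Q^*\le12\kappa Q^*.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ht}
Fix a job model with $E[S^2]<\infty$ and $c\in[1,\kappa]$, and let $\lambda\uparrow1/E[S]$. Then the price of anarchy tends to 1.
\end{corollary}

\begin{proof}
By statement 1 of Theorem~\ref{thm:main}, it suffices to show that $Q_0/\ell\to\infty$. Write $\theta=\theta^s$, $g=g(s)$ and $r=E[S-\theta\mid\mathcal F_\theta]$. By \eqref{eq:stop}, $r\le gr^2$, so $\rho-s\le\lambda gE[(S-\theta)^2]$. By \eqref{eq:clair}, $\Phi(g)\ge\lambda\gamma\min\{g,1\}$, where $\gamma=E\int_0^S\min\{1,t\}\,dt$. Hence
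\[
\frac{\Phi(g(s))}{\rho-s}\ge\frac{\gamma}{\max\{E[(S-\theta)^2],\,E[S-\theta]\}}.
\]
Here $E[S-\theta]=(\rho-s)/\lambda$, and $E[(S-\theta)^2]\le bE[S-\theta]+E[S^2;\,S>b]$ for every $b$. So the ratio tends to infinity as $\rho-s\to0$, uniformly in $\rho\ge1/2$. For each fixed small $\epsilon>0$ we have $\int_{\rho-\epsilon}^\rho(\rho-s)k(s)\,ds=\ell-O(1)$, and the claim follows.
\end{proof}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
There is an absolute constant $\epsilon>0$ with the following properties.
\begin{enumerate}
\item For every $\kappa\ge4$, some job model with $c\in[1,\kappa]$ has an equilibrium at load $1/4$ with $L\ge\epsilon\kappa L^*$.
\item For every $\rho$ close enough to 1, some job model with $c\equiv1$ has an equilibrium at load $\rho$ with $L-L^*\ge\epsilon\ell^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We specify an order of service and find bids that support it. Give each unit of work a \emph{rank} in $[0,\rho]$, nondecreasing in age, so that the service $t^s$ at ranks at most $s$ is a stopping time with $\lambda E[t^s]=s$. In this proof $R$, $u$ and $w$ are functions of the rank. Put $M=R'+2Ru$, so that $w'=Mk$ and $u'=k$. Suppose that $p$ is bounded and positive, and that for almost every $s$ the time $t^s$ maximizes
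\begin{equation}\label{eq:verify}
E\big[c\,(M(s)+S)\ind\{t=S\}-p(s)\,t\big]
\end{equation}
over stopping times $t$. Bid $\int_s^\rho pk$ on work of rank $s$. This strategy is tie-free and minimizes \eqref{eq:layers} level by level, so it is an equilibrium. We call the expected reward in \eqref{eq:verify} per unit of expected service the \emph{yield}.

\emph{Part 1.} Small jobs have $(S,c)=(1,1)$, and large jobs have $(S,c)=(\kappa^2,\kappa)$. Each job keeps a single rank. Large jobs make up a fraction $q(s)$ of the load at rank $s\in[0,1/4]$, where
\[
R'(s)=\tfrac12(1-q(s))+\tfrac12\kappa^2q(s)=\kappa(1-2s).
\]
This determines the arrival rates, and $0<q\le2/\kappa$. Then $R=\kappa s(1-s)$ and $M=\kappa$. Both types have yield $\kappa+1$ at every rank, so $p=\kappa+1$ supports an equilibrium. The small jobs alone give $L\ge\int_0^{1/4}(1-q)w\,ds\ge\kappa/64$.

Now give small jobs preemptive priority. They cost at most $1/3$. Large jobs arrive at rate at most $1/(2\kappa^3)$ and have mean response time at most $2\kappa^2$. Thus $L^*\le2$.

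\emph{Part 2.} Let $\delta$ be a sufficiently small absolute constant. Choose the integer $J$ with $\delta2^{-J}\le1-\rho<2\delta2^{-J}$. For $j\ge1$, set
\[
f_j=\tfrac14+200\,\delta(j+1)2^{-j},\qquad \phi_j=f_j+\tfrac1{10}\delta j2^{-j}.
\]
These numbers lie in $[0.25,0.26]$.

\emph{Staged} jobs arrive at rate $\Lambda$ and have stages $0,\dots,J+1$. The stage lengths are $d_0=1$, then $d_j=1/(2f_j)$ for $1\le j\le J$, and $d_{J+1}=1/f_{J+1}$. Stage $j$ ends at age $a_j\le2j+3$, and the job then completes with probability $f_jd_j$, where $f_0=1-\delta/\Lambda$. Its owner learns nothing else. For $2\le j\le J$, jobs of known size $1/\phi_j$ arrive at rate $\delta2^{-j}$. We choose $\Lambda=1-O(\delta)$ to make the load $\rho$.

Let $O_j$ be the work of stage $j$, and $N_j$ the work of the jobs of size $1/\phi_j$. Rank these blocks in the order
\[
O_0,\ O_1,\ O_2,\ N_2,\ O_3,\ N_3,\ \dots,\ O_J,\ N_J,\ O_{J+1}.
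\]
Within a block, each job draws one rank uniformly. Each block of index $1\le j\le J$ has load between $3\delta2^{-j}$ and $4\delta2^{-j}$, and $O_{J+1}$ has load between $3\delta2^{-J}$ and $4\delta2^{-J}$. In blocks of index $j\ge1$ we have $R=\frac12+O(\delta)$ and $R'\le2j+3$, so
\begin{equation}\label{eq:scale}
2\delta2^{-j}\le1-s\le16\,\delta2^{-j},\qquad \frac{2^j}{20\delta}\le M\le\frac{2^j}\delta .
\end{equation}
The yields of $O_i$ and $N_i$ are $f_i(M+a_i)$ and $\phi_iM+1$. Let $p(s)$ be the yield of the block containing $s$. We check \eqref{eq:verify} at a rank in a block of index $j\ge1$.
\begin{itemize}
\item When $N_j$ exists, its yield is at most that of $O_j$, because $(\phi_j-f_j)M\le j/10\le f_ja_j-1$. So in all cases $f_jM\le p\le f_jM+j+1$.
\item Blocks of smaller index have yield at least $f_{j-1}M\ge f_jM+j+1$.
\item Under any stopping rule, service of a staged job beyond $a_j$ produces at most $f_{j+1}$ completions per unit of work. Its yield is thus at most $f_{j+1}(M+a_j)+1$. This and the yields of $N_i$ for $i>j$ are at most $\phi_{j+1}M+j+2\le f_jM$.
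\end{itemize}
In $O_0$ we have $M\ge1/2$, and any later work has yield at most $0.26(M+1)+1\le f_0(M+1)=p$. So the ranking is an equilibrium.

Consider a block of pieces of length $d$ that end at age $a$, with $f$ completions per unit of work. In it $R'=a-d/2$. Integrating by parts, its contribution to $L$ is
\[
\int f(w+au)\,ds=f\,\Delta(Ru)+\frac{fd}2\int u\,ds,
\]
where $\Delta$ is the increment over the block. Since $fd\le1$, the last terms sum to a number in $[0,\ell/2]$.

Now let a scheduler exchange $O_j$ and $N_j$ for each $2\le j\le J$. The same formula applies, and $Ru$ is unchanged at both ends of each pair. If $N_j$ starts at $(s,R)$, has load $b$, and adds $r$ to $R$, its increment is
\[
\frac{R+r}{1-s-b}-\frac R{1-s}.
\]
This increases with $R$, and its derivative in $s$ is at least $2Rb/(1-s)^3$. The exchange lowers the starting value of $R$, and lowers the starting rank by at least $3\delta2^{-j}$. By \eqref{eq:scale}, the increment falls by $\Omega(2^j/\delta)$. The increment over $O_j$ rises by the same amount, so $\sum f\Delta(Ru)$ falls by $(\phi_j-f_j)\,\Omega(2^j/\delta)=\Omega(j)$. Summing over $j$ gives $L-L^*\ge\Omega(J^2)-\ell/2$, and $\ell=J\ln2+O(1)$.
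\end{proof}

\section{Comparison to Priority Fixed on Arrival}
\label{sec:fixed}

The option to lower a bid is essential. Take the customers of \cite{CS}, who have $c=1$ and no information about $S$ on arrival, and let $K=E[S^2]/E[S]^2$. Suppose each is given a fixed preemptive priority on arrival, independently of the queue, with ties broken in order of arrival. There may be any number of classes and any fees.

Let $q$ be the fraction of customers whose priority is at least that of a tagged customer. Priority is independent of $S$, so the tagged customer finds ahead of it a mean workload of at least $q\lambda E[S^2]/2$. By symmetry $E[q]\ge1/2$, so $L\ge K\rho^2/4$. Processor sharing shows that $L^*\le\rho/(1-\rho)$. Hence
\[
\frac L{L^*}\ge\frac{K\rho(1-\rho)}4,
\]
which is unbounded in $K$ at every load. This applies to the two-class queue, and also to a spot market in which bids cannot be changed. For the same customers, allowing bids to fall brings the ratio down to at most $2+\sqrt2$.

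\section{Conclusions}

We have shown that a pay-your-bid market with descending bids schedules an $M|G|1$ queue almost as well as a fully informed provider, when service times have finite variance and linear delay costs lie within a fixed ratio $\kappa$. The loss is a constant factor at every load, and for a fixed job model the relative loss vanishes in heavy traffic. For equal delay costs, the worst-case excess in the mean number of jobs is $\Theta(\log^2\frac1{1-\rho})$ as $\rho\to1$.

We have not determined the best numerical constants, such as the exact price of anarchy for $\kappa=1$. Our results also leave open the cases in which customers may balk, raise their bids, or react to the state of the queue.

\end{document}
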